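# Exact Maximum Likelihood Estimates for SIRV Covariance Matrix with Unknown Texture Law: Uniqueness and Global Convergence with High Probability

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the joint Maximum Likelihood (ML) estimate of the covariance matrix and the texture law of a complex Spherically Invariant Random Vector (SIRV), when that law is completely unspecified. The natural algorithm alternates an exact nonparametric fit of the texture law with one Fixed Point update of the matrix. The problem is not convex, and we exhibit open sets of data with several local maxima. Our main result is that such data are rare under the SIRV model. Consider $K$ samples in dimension $m\ge2$ whose log-textures occupy $N$ unit intervals. With probability at least $1-m^C(N/K)^{1/L}$, where $C$ and $L$ are absolute constants, the likelihood has exactly one normalized stationary point, and the algorithm converges to it geometrically from every initial condition. For fixed $m$, this probability tends to one for every texture law, with no moment, density or shape assumption.**

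***Index Terms*—SIRV model, nonparametric Maximum Likelihood, profile likelihood, Fixed Point estimate, global convergence.**

## I. Introduction

Non-Gaussian radar clutter is commonly modeled by a Gaussian vector whose power, the *texture*, varies from sample to sample. There are two ML theories for its covariance matrix. Treating the textures as unknown constants leads to Tyler's estimate [2], [3]. Treating them as random with density $p_\tau$ leads to the fixed point equation of Gini and Greco [4]. Chitour and Pascal [1] proved that this equation has a unique solution, reached by iteration from every initial condition, when $\tau p_\tau'/p_\tau$ is strictly decreasing.

The map studied in [1] is built from $p_\tau$, so the user must supply that density. In the model which motivates [1], it is unknown. The exact ML estimate is then a joint maximizer over the matrix and over all texture laws, in the sense of Kiefer and Wolfowitz [5]. We address the questions of [1] for this estimate.

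The monotonicity and geodesic convexity arguments of [1], [6], [7] do not apply, because the fitted law is discrete and changes with the matrix. In fact, the deterministic uniqueness statement becomes false (Theorem III.2).

The literature on mixtures does not settle the matter either. It gives consistency of global maximizers [5] and their efficiency in several examples [8]. Quadratic expansions of the profile likelihood [9] control its values, which does not exclude several stationary points. Alternating algorithms are in use [10], and for Gaussian scale mixtures the recent work [11] proves consistency of the global maximizer and monotonicity of the algorithm, but not that the algorithm finds that maximizer. The uniqueness and computation results of [13]–[15], [17] concern the concave problem with no structural parameter. Finally, the usual proof that a random objective has one critical point relies on uniform convergence of its Hessian [12], whereas our profile likelihood is only known to be $C^1$.

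We prove that the stationary point is nevertheless unique with high probability, provided $K/N$ is large compared with a fixed power of $m$. We know of no earlier theorem of this kind for a Kiefer–Wolfowitz likelihood with a structural parameter. The key step bounds the curvature of the profile likelihood at its maximizer through the curvature of the maximal value, viewed as a function of the observed radii. Since the radii have a smooth density, a maximal inequality controls the latter at all scales simultaneously.

Section II sets up the problem and Section III states the results. Section IV reduces the main theorem to four propositions. The central one is proved in Section V, and the remaining arguments are in the appendices.

## II. Problem formulation

Let $K>m\ge2$. We observe the $K$-tuple $\mathbf C=(c_1,\dots,c_K)$, where
$$c_k=\sqrt{\tau_k}\,x_k. \tag{1}$$
The $x_k\in\mathbb C^m$ are independent centered circular Gaussian vectors with covariance $\Sigma>0$. The $\tau_k$ are arbitrary positive numbers. Random textures independent of the $x_k$ are handled by conditioning. We write $N$ for the number of distinct integers among the $\lfloor\log\tau_k\rfloor$.

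*1) Notations:* Let $\mathcal G$ be the set of $m\times m$ Hermitian positive definite matrices, and $\mathcal P$ the set of probability measures on $(0,\infty)$. Let $\mathcal H$ be the space of traceless Hermitian matrices, with dimension $d=m^2-1$ and orthonormal basis $E_1,\dots,E_d$. The determinant is $|M|$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We use Hilbert's projective distance
$$\operatorname{dist}(M,M')=\log\frac{\lambda_{\max}(M^{-1}M')}{\lambda_{\min}(M^{-1}M')}.$$
The letter $C$ denotes absolute constants whose value may change. Hypothesis $(H1)$ states that any $m$ of the $c_k$ are linearly independent. It holds almost surely under (1).

Second differences are written $\delta^2\phi(x;b)=\phi(x+b)+\phi(x-b)-2\phi(x)$. We use *Schwarz's criterion*: if $\phi$ is continuous on an interval and $\liminf_{s\to0}\delta^2\phi(x;s)/s^2\ge\gamma$ at every interior point, then $\phi(x)-\gamma x^2/2$ is convex.

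*2) Likelihood and algorithm:* For $M\in\mathcal G$ and $G\in\mathcal P$, the log-likelihood is, up to a constant,
$$\ell(M,G)=-K\log|M|+\sum_k\log h_G(q_k),\qquad h_G(q)=\int\tau^{-m}e^{-q/\tau}\,dG(\tau),$$
where $q_k=c_k^HM^{-1}c_k$. The pair $(M,G)$ is *normalized* if $\operatorname{Tr}M=m$. It is *stationary* if $\nabla_M\ell=0$ and the derivative of $\ell$ in every direction $G'-G$, $G'\in\mathcal P$, is nonpositive.

For fixed $M$, the function $\ell$ is concave in $G$ and has a unique maximizer $\widehat G$ (Proposition IV.1). Define
$$f_{\mathbf C}(M)=\frac1K\sum_k\frac{-h'_{\widehat G}(q_k)}{h_{\widehat G}(q_k)}\,c_kc_k^H,\qquad g_{\mathbf C}(M)=\frac{m\,f_{\mathbf C}(M)}{\operatorname{Tr}f_{\mathbf C}(M)}.$$
The algorithm is that of [1], [4], with the texture law refitted exactly at each step:
$$M_{n+1}=g_{\mathbf C}(M_n). \tag{2}$$

## III. Statement of the main results

**Theorem III.1 (Uniqueness and algorithm analysis).** *There are absolute constants $C,L>0$ such that, under model (1), the following hold with probability at least $1-m^C(N/K)^{1/L}$.*

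*(a) The map $g_{\mathbf C}$ has exactly one fixed point $\widehat M$. With its fitted texture law, it is the only normalized stationary point of $\ell$, and it maximizes $\ell$.*

*(b) For every $M_0\in\mathcal G$ and $\varepsilon\in(0,1)$, the sequence (2) satisfies $\operatorname{dist}(M_n,\widehat M)\le\varepsilon$ whenever*
$$n\ge m^C\big(1+\operatorname{dist}(M_0,\widehat M)+\log(1/\varepsilon)\big).$$

*(c) For every $M_0\in\mathcal G$ and all large $n$,*
$$\operatorname{dist}(M_{n+1},\widehat M)\le\tfrac1m\operatorname{dist}(M_n,\widehat M).$$

Since $N\le2+\log(\max_k\tau_k/\min_k\tau_k)$, the required sample size is polynomial in $m$ and only logarithmic in the dynamic range of the textures.

**Corollary III.1.** *Fix $m$ and any $G\in\mathcal P$. Suppose the textures are independent of the $x_k$ and each has law $G$, with arbitrary dependence among them. Then (a)–(c) hold with probability tending to one as $K\to\infty$.*

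*Proof:* For every $b>0$, we have $\mathbb EN\le2b+2+K\,\mathbb P(|\log\tau_1|>b)$. Thus $N/K\to0$ in probability. ∎

The next theorem describes what holds without a statistical model. Item (c) shows that an exceptional event is unavoidable in Theorem III.1.

**Theorem III.2.**

*(a) Under $(H1)$, $\ell$ attains its maximum. Its normalized stationary points are the pairs $(M,\widehat G)$ with $g_{\mathbf C}(M)=M$. Every orbit of (2) is relatively compact in $\mathcal G$, and its cluster points are fixed points.*

*(b) For Lebesgue almost every $\mathbf C$, the normalized global maximizer is unique.*

*(c) If $K$ is a multiple of $2m$, there is a nonempty open set of tuples satisfying $(H1)$ for which $\ell$ has at least two normalized local maximizers and $g_{\mathbf C}$ has at least two fixed points.*

## IV. Proofs outline

### A. The profile likelihood

For $G\in\mathcal P$ and $x\in\mathbb R$, give $\tau$ the posterior law proportional to $\tau^{-m}e^{-e^x/\tau}dG(\tau)$, and put $Z=e^x/\tau$. Write $\mathbb E_{G,x}$ for the corresponding expectation, and set
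$$\psi_G(x)=\mathbb E_{G,x}Z=-\frac{d}{dx}\log h_G(e^x).$$
Differentiation gives
$$\frac d{dx}\mathbb E_{G,x}Z^j=j\,\mathbb E_{G,x}Z^j-\mathbb E_{G,x}Z^{j+1}+\mathbb E_{G,x}Z^j\;\mathbb E_{G,x}Z. \tag{3}$$
In particular, $\psi_G'\le\psi_G$. For $y\in\mathbb R^K$, let
$$F(y)=\sup_{G\in\mathcal P}\sum_k\log h_G(e^{y_k}).$$

**Proposition IV.1.** *The supremum is attained at a unique $\widehat G=\widehat G(y)$, which has at most $K$ atoms. Put $\psi_k(y)=\psi_{\widehat G}(y_k)>0$ and $\chi_k(y)=\psi'_{\widehat G}(y_k)$.*

*(i) $F$ is $C^1$, with $\partial_kF=-\psi_k$. It is convex as a function of $(e^{y_k})_k$.*

*(ii) For every $G'\in\mathcal P$, $\sum_kh_{G'}(e^{y_k})/h_{\widehat G}(e^{y_k})\le K$.*

*(iii) One has $\sum_k\psi_k=Km$, $\sum_k\psi_k^2\le2m^2K$ and $\sum_k\mathbb E_{\widehat G,y_k}e^{Z/(2m)}\le2K$.*

*(iv) $F$ is $Km$-Lipschitz for $\|\cdot\|_\infty$, and $s\mapsto F(y+sb)+Km\|b\|_\infty^2s^2/2$ is convex for every $b\in\mathbb R^K$.*

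We work with $P=M^{-1}$. The profile likelihood is
$$\Lambda(P)=K\log|P|+F\big((\log c_k^HPc_k)_k\big).$$
It is homogeneous of degree zero, and $f_{\mathbf C}$ is homogeneous of degree one. With $v_k=P^{1/2}c_k/\|P^{1/2}c_k\|$, define the residual
$$S(P)=P^{1/2}f_{\mathbf C}(P^{-1})P^{1/2}-I=\frac1K\sum_k\psi_k\Big(v_kv_k^H-\frac Im\Big).$$
Then
$$\nabla\Lambda(P)=K\big(P^{-1}-f_{\mathbf C}(P^{-1})\big)=-KP^{-1/2}S(P)P^{-1/2}. \tag{4}$$
Since $\operatorname{Tr}S=0$, a normalized $M$ is a fixed point of $g_{\mathbf C}$ exactly when $S(M^{-1})=0$.

**Proposition IV.2.** *Assume $(H1)$. For every $P\in\mathcal G$,*
$$\Lambda\big(f_{\mathbf C}(P^{-1})^{-1}\big)-\Lambda(P)\ge\frac{K}{2m}\|S(P)\|^2. \tag{5}$$
*If $S(\widehat P)=0$, then*
$$\Lambda(\widehat P)-\Lambda(P)\le Km\min\{\operatorname{dist}(P,\widehat P),\operatorname{dist}(P,\widehat P)^2\}. \tag{6}$$

### B. Two probabilistic estimates

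The map $f_{\mathbf C}$ commutes with linear changes of coordinates, and these preserve $\operatorname{dist}$. We may therefore assume $\Sigma=I$. By homogeneity, we normalize $P=I+A$ with $A\in\mathcal H$, so that $\|A\|\le m$. Let $\nabla_{\mathcal H}\Lambda$ be the projection of $\nabla\Lambda$ on $\mathcal H$.

The first estimate confines all fixed points to a neighborhood of the true matrix, whatever the textures.

**Proposition IV.3.** *There is an absolute $C_1$ such that, if $t\ge1$ and $K\ge m^{C_1}t^2$, then with probability at least $1-e^{-t}$,*
$$\|S(I+A)\|\ge m^{-C_1}\|A\|\quad\text{whenever } I+A>0\text{ and }\|A\|\ge m^{C_1}\sqrt{t/K}.$$

The second describes the gradient inside that neighborhood. Its error term is proportional to the distance from the maximizer, which is what gives uniqueness.

**Proposition IV.4.** *Let $L$ be a sufficiently large absolute constant. Put $t=(K/N)^{1/L}$ and $R=t^{C_1+4}$, and assume $t\ge\max(m,L)$. There is $J\in[\frac m{m+1},1]$ such that, with probability at least $1-5/t$, some $\widehat A\in\mathcal H$ with $\|\widehat A\|\le R/(2\sqrt K)$ satisfies*
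$$\big\|K^{-1}\nabla_{\mathcal H}\Lambda(I+A)+J(A-\widehat A)\big\|\le t^{-4}\|A-\widehat A\|\quad\text{for all }\|A\|\le R/\sqrt K. \tag{7}$$

### C. Derivation of Theorem III.1

If $t<\max(m,L)$, the probability bound $1-m^C/t$ is trivial for $C$ large. Otherwise, since $K\ge t^L$, we can take $L$ large enough that Proposition IV.3 applies and $R/\sqrt K\le t^{-5}$. Both propositions then hold with probability at least $1-6/t$. Put $\widehat P=I+\widehat A$.

For $\|A\|\le R/\sqrt K$, (4) and (7) give $\|S\|\ge\|A-\widehat A\|/4$. For larger $A$, use Proposition IV.3 and $\|A-\widehat A\|\le2\|A\|$. Since $\min\{1,\operatorname{dist}(P,\widehat P)\}\le C\|A-\widehat A\|$, we obtain
$$\|S(P)\|\ge m^{-C}\min\{1,\operatorname{dist}(P,\widehat P)\}\qquad\text{for all }P\in\mathcal G. \tag{8}$$
Together with Theorem III.2(a), this proves (a).

Let $P_n=I+A_n$ be the normalized inverse of $M_n$, and $\Delta_n=(\Lambda(\widehat P)-\Lambda(P_n))/K\ge0$. By (5), (8) and (6),
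$$\Delta_n-\Delta_{n+1}\ge m^{-C}\min\{1,\operatorname{dist}(P_n,\widehat P)^2\}\ge m^{-C-1}\min\{1,\Delta_n\}.$$
Also $\Delta_0\le m\operatorname{dist}(P_0,\widehat P)$. Thus $\Delta_n$ decreases by at least $m^{-C-1}$ per step until it is below one, and geometrically afterwards. The first inequality gives $\min\{1,\operatorname{dist}(P_n,\widehat P)^2\}\le m^C\Delta_n$, and (b) follows.

For large $n$, (7) applies to $A_n$. Put $Q=\nabla\Lambda(P_n)/K$. Then $P_{n+1}$ is proportional to $(P_n^{-1}-Q)^{-1}$, and homogeneity gives $\operatorname{Tr}Q=-\langle Q,A_n\rangle$. Expanding the inverse and using $\|A_n\|\le t^{-5}$ yields
$$\|A_{n+1}-\widehat A-(1-J)(A_n-\widehat A)\|\le Ct^{-4}\|A_n-\widehat A\|.$$
In this neighborhood, $\operatorname{dist}(I+A,\widehat P)$ equals $(\lambda_{\max}-\lambda_{\min})(A-\widehat A)$ up to a relative error $Ct^{-4}$. On $\mathcal H$, the norm $\lambda_{\max}-\lambda_{\min}$ lies between $m^{-1/2}\|\cdot\|$ and $2\|\cdot\|$. The contraction factor is therefore at most $\frac1{m+1}+Ct^{-3}\le\frac1m$, which is (c). ∎

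## V. Proof of Proposition IV.4

Set
$$\eta=N/K=t^{-L},\qquad\beta=\eta^{1/4},\qquad\zeta=\eta^{1/64}.$$
In this section and in Appendix C, **$O(Y)$ denotes a quantity bounded in modulus by $t^CY$, with $C$ independent of $L$.** Thus $m$, $R$ and $\log(1/\eta)$ are $O(1)$, while $K^{-1/2}\le\eta^{1/2}$. A term $O(\zeta^a)$ with $a>0$ is smaller than any prescribed power of $1/t$ once $L$ is large. We impose finitely many such requirements.

Let $r_k=\log\|c_k\|^2$ and $u_k=c_k/\|c_k\|$. The $u_k$ are independent, uniform on the sphere, and independent of $r$. For $A\in\mathcal H$, put $a(A)=(u_k^HAu_k)_k$. Then
$$|a_k(A)|\le\|A\|,\qquad\mathbb Ea_k(A)=0,\qquad\mathbb Ea_k(A)^2=\nu\|A\|^2,\quad\nu=\frac1{m(m+1)}.$$

Each $e^{r_k}/\tau_k$ has the Gamma$(m)$ law. For fixed $\xi$ with $\|\xi\|_\infty\le1/8$, the likelihood ratio of $r+\xi$ with respect to $r$ therefore has second moment
$$\prod_k\big(1-(e^{\xi_k}-1)^2\big)^{-m}\le e^{2m\|\xi\|^2}. \tag{9}$$
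If also $2m\|\xi\|^2\le1$, the two laws are within $\sqrt m\|\xi\|$ in total variation.

### A. Expansion of the likelihood

Let $p_0$ be the average of the densities of the $r_k$, and define
$$D(y)=\sup\Big\{\Big|\frac1K\sum_k\phi(y_k)-\int\phi\,p_0\Big| : |\phi|\le1,\ \operatorname{Lip}\phi\le1\Big\}.$$
The following lemma is proved in Appendix C.

**Lemma V.1.** *One has $\mathbb ED(r)=O(\eta^{1/3})$. There are a deterministic function $\psi^\circ$ and a number $\mathcal I\in[0,m]$ such that $\psi^\circ$ and its first two derivatives are uniformly $O(1)$,*
$$\int\psi^\circ p_0=m+O(\beta),\qquad\int(\psi^\circ)'p_0=\mathcal I+O(\beta),$$
*and, whenever $D(y)\le\beta$,*
$$\frac1K\sum_k\Big[(\psi_k(y)-\psi^\circ(y_k))^2+(\chi_k(y)-(\psi^\circ)'(y_k))^2\Big]=O(\zeta^4). \tag{10}$$

Put $\theta=1-m\nu=m/(m+1)$, $\iota=\nu\mathcal I$ and $J=\theta+\iota\in[\theta,1]$. We rescale $A$ by $\sqrt K$ and introduce a second matrix $B\in\mathcal H$, which perturbs the radii:
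$$y(B,A)=r+\frac{a(B)}{\sqrt K}+\log\Big(1+\frac{a(A)}{\sqrt K}\Big),\qquad\Psi(B,A)=K\log\Big|I+\frac A{\sqrt K}\Big|+F(y(B,A)).$$
Functions and products of vectors are taken coordinatewise. Note that $\Psi(0,A)=\Lambda(I+A/\sqrt K)$.

**Lemma V.2.** *There is a deterministic $\varepsilon_0=O(\zeta)$ such that, with probability at least $1-t^{-3}$, on the ball $\|(B,A)\|\le R^4$,*
$$\Psi(B,A)=\Psi(0,0)+\langle W,B+A\rangle-\frac\theta2\|A\|^2-\frac\iota2\|B+A\|^2+\rho(B,A), \tag{11}$$
*where $\|W\|\le t^3$, $\|\nabla\rho\|\le\varepsilon_0$, and $\tilde\rho=\rho+\varepsilon_0\|\cdot\|^2/2$ is convex. On the same ball, for every $i$,*
$$\frac1K\sum_k\psi_k(y(B,A))\,a_k(E_i)^2=m\nu+O(\zeta). \tag{12}$$

*Proof:* Both partial gradients of $\Psi$ at the origin equal
$$W=-K^{-1/2}\sum_k\psi_k(r)(u_ku_k^H-I/m).$$
Conditioning on $r$ gives $\mathbb E\|W\|^2\le2m^2$, so $\|W\|\le t^3$ except with probability $2t^{-4}$. Define $\rho$ by (11).

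Let $\Pi$ be the polytope with vertices $\pm R^5(E_i,0)$ and $\pm R^5(0,E_i)$. It contains the ball of radius $2R^4$. Except with probability $O(\eta^{1/12})$, we have $D(r)\le\beta/2$. On $\Pi$, $\|y-r\|_\infty=O(K^{-1/2})$, and hence $D(y)\le\beta$.

*Convexity.* Fix a point of $\Pi$ and freeze $\widehat G$ at its value there. This gives a smooth function touching $\Psi$ from below at that point. Its second derivative there, in a unit direction $(\dot B,\dot A)$, is
$$-\|\dot A\|^2+\frac1K\sum_k\psi_k\,a_k(\dot A)^2-\frac1K\sum_k\chi_k\,a_k(\dot B+\dot A)^2+O(K^{-1/2}). \tag{13}$$
By Lemma V.1, replacing $\psi_k,\chi_k$ with $\psi^\circ(r_k),(\psi^\circ)'(r_k)$ costs $O(\zeta)$. The resulting quadratic forms have $2d^2$ coefficients, each an average of independent $O(1)$ variables. By Chebyshev's inequality, all are within $\zeta$ of their means except with probability $O(K^{-1}\zeta^{-2})$. This proves (12) and shows that (13) equals
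$$-\theta\|\dot A\|^2-\iota\|\dot B+\dot A\|^2+O(\zeta). \tag{14}$$
By Schwarz's criterion, $\tilde\rho$ is convex on $\Pi$ for some $\varepsilon_0=O(\zeta)$.

*Gradient.* Define $\Psi^\circ$ by replacing $F(y)$ with $-\sum_k\int_0^{y_k}\psi^\circ$. Its second derivatives are also given by (14). Consider the set of pairs $(y,u)$ such that
$$D(y)\le\beta\quad\text{and}\quad\max_i\Big|\sum_k(\psi_k(y)-\psi^\circ(y_k))\,a_k(E_i)\Big|>\zeta\sqrt K.$$
By (10) and Hoeffding's inequality given $r$, the pair $(r,u)$ lies in this set with probability at most $2d\exp(-t^{-C}\zeta^{-2})$.

At a vertex of $\Pi$ we have $y=r+\xi$, where $\xi$ depends only on $u$ and $\|\xi\|=O(1)$. By (9) and Cauchy–Schwarz, $(y,u)$ lies in the set with probability at most $\exp(t^C-t^{-C}\zeta^{-2})$, which is below $t^{-7}$ for large $L$. Outside these events, $\nabla\Psi-\nabla\Psi^\circ=O(\zeta)$ at the origin and at all vertices. Integrating the Hessian of $\Psi^\circ$ then gives $\nabla\rho=O(\zeta)$ at the vertices.

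The convex function $\tilde\rho$ and its gradient vanish at the origin. Hence $0\le\tilde\rho(z)\le\langle\nabla\tilde\rho(z),z\rangle=O(\zeta)$ at each vertex $z$, and $0\le\tilde\rho\le O(\zeta)$ throughout $\Pi$. By convexity, $\nabla\tilde\rho=O(\zeta)$ on the ball of radius $R^4$. Enlarging $\varepsilon_0$ finishes the proof, the exceptional probabilities summing to less than $t^{-3}$. ∎

### B. Curvature of the maximal value

Lemma V.2 still allows many stationary points within $O(\zeta)$ of one another. To exclude them, fix $u$ and define, for $y\in\mathbb R^K$,
$$V(y)=\max_{\|A\|\le R^3}\Big\{K\log\Big|I+\frac A{\sqrt K}\Big|+F\Big(y+\log\Big(1+\frac{a(A)}{\sqrt K}\Big)\Big)\Big\}.$$
Put $\lambda=-\iota/J$ and $\iota'=\theta\lambda^2+\iota(1+\lambda)^2=\iota\theta/J$. For $\alpha\in\{1,\dots,d\}^j$, let
$$e_\alpha=a(E_{\alpha_1})\cdots a(E_{\alpha_j})\in[-1,1]^K.$$

**Lemma V.3.** *With probability at least $1-4/t$, for all $i$, all $j\ge2$ and all $\alpha\in\{1,\dots,d\}^j$,*
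$$\delta^2V\big(r;s\,a(E_i)/\sqrt K\big)\le(-\iota'+\sqrt\zeta)s^2\qquad(|s|\le R^2), \tag{15}$$
$$\delta^2V(r;s\,e_\alpha)\le t^{9j}K^{3/2}s^2\qquad(|s|\le1). \tag{16}$$

*Proof:* Let $\phi$ be convex near $[-2T,2T]$, and let the measure $\phi''$ have mass $\omega$ on that interval. Since $\delta^2\phi(\sigma;s)\le s\,\phi''([\sigma-s,\sigma+s])$, the Hardy–Littlewood maximal inequality gives
$$\operatorname{Leb}\{|\sigma|\le T:\ \delta^2\phi(\sigma;s)>\gamma s^2\text{ for some }0<s\le T\}\le C\omega/\gamma. \tag{17}$$

Fix $i$ and work on the event of Lemma V.2. For $|\sigma|\le3R^2$, let
$$\phi(\sigma)=V\big(r+\sigma a(E_i)/\sqrt K\big)=\max_{\|A\|\le R^3}\Psi(\sigma E_i,A).$$
By (11), each maximizer $A_\sigma$ is within $O(\zeta)$ of $W/J+\lambda\sigma E_i$, hence is interior. Moreover, $\phi(\sigma)+\iota'\sigma^2/2$ is within $O(\zeta)$ of an affine function.

For small $s$, we have $\phi(\sigma+s)\ge\Psi((\sigma+s)E_i,A_\sigma+\lambda sE_i)$, with equality at $s=0$. Therefore $\delta^2\phi(\sigma;s)\ge-(\iota'+2\varepsilon_0)s^2$, and $\phi(\sigma)+(\iota'+2\varepsilon_0)\sigma^2/2$ is convex. As this function is within $O(\zeta)$ of an affine one, its second derivative has mass $O(\zeta)$ on $[-2R^2,2R^2]$.

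By (17), inequality (15) with $r$ replaced by $r+\sigma a(E_i)/\sqrt K$ fails for at most a fraction $O(\sqrt\zeta)$ of the $\sigma\in[-t^{-4},t^{-4}]$. Given $u$, each such shift changes the law of $r$ by at most $t^{-3}$ in total variation, by (9). Averaging over $\sigma$, and adding the exceptional probability of Lemma V.2, we find that (15) fails for this $i$ with probability at most $2t^{-3}+O(\sqrt\zeta)\le3t^{-3}$. There are $d\le t^2$ values of $i$.

For (16), note that $V$ inherits Proposition IV.1(iv). Thus $V(r+\sigma e_\alpha)+Km\sigma^2/2$ is convex, and its second derivative has mass at most $6Km$ on $[-2,2]$. Apply (17) and average over $|\sigma|\le t^{-4j}K^{-1/2}$. The failure probability for $\alpha$ is at most $Cm\,t^{-5j}+\sqrt m\,t^{-4j}$. The sum over all $\alpha$ and $j\ge2$ is less than $1/t$. ∎

### C. End of the argument

Assume the events of Lemmas V.2 and V.3. Let $\bar A$ attain $V(r)$, and put $\bar z=(0,\bar A)$ and $\bar y=y(\bar z)$. By (11), $\bar A=W/J+O(\zeta)$. Hence $\|\bar A\|\le R/2$ and $\nabla_A\Psi(\bar z)=0$.

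We bound the second differences of $\rho$ at $\bar z$, for $|s|\le R^2$, in the directions
$$w_i=(E_i,\lambda E_i),\qquad w_i'=(E_i,-E_i).$$

*Direction $w_i$.* We have $\Psi(\bar z+sw_i)\le V(r+s\,a(E_i)/\sqrt K)$, with equality at $s=0$. By (11) and (15),
$$\delta^2\rho(\bar z;sw_i)\le\sqrt\zeta\,s^2. \tag{18}$$

*Direction $w_i'$.* Let $b(s)=y(\bar z+sw_i')-\bar y$. When the logarithm is expanded, the linear terms cancel, leaving
$$b(s)=\sum_{j\ge2}\ \sum_{\alpha\in\{1,\dots,d\}^j}b_\alpha e_\alpha,\qquad|b_\alpha|\le|s|R^{3j}K^{-j/2}.$$
Put $\mathcal R(b)=F(\bar y+b)-F(\bar y)+\sum_k\psi_k(\bar y)b_k$. By Proposition IV.1(iv), $\mathcal R(b)\ge-Km\|b\|_\infty^2/2$. By the definition of $V$,
$$F(\bar y+b)-F(\bar y)\le V(r+b)-V(r).$$
Applying these two facts to $b=\pm\sigma e_\alpha$ and using (16), we get $\mathcal R(\sigma e_\alpha)\le2t^{9j}K^{3/2}\sigma^2$ for $|\sigma|\le1$.

The weights $p_\alpha=2^{1-j}d^{-j}$ sum to one, and $|b_\alpha|/p_\alpha\le1$. The vector $b(s)$ is the mean of the vectors $b_\alpha e_\alpha/p_\alpha$ under these weights. Jensen's inequality, with the correction given by Proposition IV.1(iv), yields
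$$\mathcal R(b(s))\le\sum_{j,\alpha}\big(2t^{9j}K^{3/2}+2Km\big)\frac{b_\alpha^2}{p_\alpha}\le4K^{3/2}s^2\sum_{j\ge2}\Big(\frac{2d^2t^9R^6}K\Big)^j=O(K^{-1/2})s^2.$$
Furthermore, $b_k(s)+b_k(-s)=-s^2\big(a_k(E_i)^2+O(K^{-1/2})\big)/K$, and the determinant term of $\Psi$ has second difference $(-1+O(K^{-1/2}))s^2$. Using (12), we obtain $\delta^2\Psi(\bar z;sw_i')\le(-\theta+O(\zeta))s^2$, that is,
$$\delta^2\rho(\bar z;sw_i')\le O(\zeta)s^2. \tag{19}$$

*All directions.* The function
$$\mathcal E(z)=\tilde\rho(\bar z+z)-\tilde\rho(\bar z)-\langle\nabla\tilde\rho(\bar z),z\rangle$$
is convex and nonnegative. By (18) and (19), it is $O(\sqrt\zeta)s^2$ at $\pm sw_i$ and $\pm sw_i'$.

Now $(0,E_i)=(w_i-w_i')/(1+\lambda)$ and $1+\lambda\ge2/3$. So, for $Q\in\mathcal H$, the point $(0,Q)$ lies in the convex hull of those points with $s=3\sqrt d\|Q\|$. It follows that $\mathcal E(0,Q)=O(\sqrt\zeta)\|Q\|^2$ for $\|Q\|\le4R$.

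Convexity gives $\langle\nabla_Q\mathcal E(0,Q),Q'\rangle\le\mathcal E(0,Q+Q')$. Taking the supremum over $\|Q'\|=\|Q\|\le2R$ shows that $\|\nabla_Q\mathcal E(0,Q)\|=O(\sqrt\zeta)\|Q\|$. With (11) and $\nabla_A\Psi(\bar z)=0$, this gives
$$\nabla_A\Psi(0,A)=-J(A-\bar A)+O(\sqrt\zeta)\|A-\bar A\|\qquad(\|A\|\le R).$$
For large $L$, this is (7) with $\widehat A=\bar A/\sqrt K$. ∎

**Remark V.1.** On the same events, $\sqrt K\widehat A$ is within $O(\zeta)$ of $-J^{-1}K^{-1/2}\sum_k\psi^\circ(r_k)(u_ku_k^H-I/m)$. By (22) below, each coordinate of this sum has variance $1/J+O(\zeta)$. The factor $1/J$ lies between $1$, its value for the sample covariance matrix in Gaussian noise, and $(m+1)/m$, its value for Tyler's estimate.

## VI. Conclusion

The uniqueness and global convergence proved in [1] for a given texture density persist, with high probability, when the whole texture law is estimated from the data and $K/N$ is large compared with a fixed power of $m$. They do not persist for every sample.

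We have not optimized $C$ and $L$, and the values given by the proof are large. The iteration count treats each concave fit of the texture law as exact. The case where $N$ is comparable to $K$, and the case where $K$ is proportional to $m$, remain open.

## Appendix A: Deterministic results

### A. Proof of Proposition IV.1

Existence, uniqueness and (ii) are classical in substance [13], [14]. Put $q_k=e^{y_k}$. Moving mass into $[\min_kq_k/m,\max_kq_k/m]$ increases the likelihood, so a maximizer exists by compactness. Strict concavity of the logarithm shows that all maximizers share the same values $h_k=h_{\widehat G}(q_k)$. Differentiating toward $G'$ gives (ii).

By (ii), the function $\sum_ke^{-\sigma q_k}/h_k-K\sigma^{-m}$ is nonpositive for $\sigma>0$. It vanishes, hence has a double zero, whenever $1/\sigma$ is in the support of a maximizer. Suppose the $q_k$ take $n$ distinct values, and apply the product of the operators $(d/d\sigma+q_k)^2$ over those values. The result is
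$$-\frac K{(m-1)!}\int_0^\infty\prod(q_k-q)^2\,q^{m-1}e^{-\sigma q}\,dq<0.$$
By Rolle's theorem, the function has at most $2n$ zeros counted with multiplicity. So all maximizers are supported on one set of at most $n$ points $1/\sigma_j$. The matrix $(e^{-\sigma_jq_k})_{k,j}$ has full column rank, so the $h_k$ determine the weights.

Compactness and uniqueness make $\widehat G(y)$ continuous, and the envelope theorem gives $\partial_kF=-\psi_k$. Each $\log h_G$ is convex by Hölder's inequality. This proves (i).

Applying (ii) to rescalings of $\widehat G$ gives
$$\frac1K\sum_k\mathbb E_{\widehat G,y_k}e^{(1-\sigma)Z}\le\sigma^{-m}\qquad(\sigma>0),$$
with equality at $\sigma=1$. The first two derivatives at $1$ give $\sum_k\psi_k=Km$ and $\sum_k\mathbb E_{\widehat G,y_k}Z^2\le Km(m+1)$. Taking $\sigma=1-1/(2m)$ completes (iii).

The Lipschitz bound follows from (i) and (iii). Freezing $\widehat G$ gives a function touching $F$ from below, whose second derivative in direction $b$ is $-\sum_k\chi_kb_k^2\ge-Km\|b\|_\infty^2$, since $\chi_k\le\psi_k$. Schwarz's criterion gives (iv). ∎

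### B. Proof of Proposition IV.2

We use the minorization of the concave-convex procedure [19]. By Proposition IV.1(i), $\Lambda(P)-K\log|P|$ is convex. Hence
$$\Lambda(P')\ge\Lambda(P)+K\log|P^{-1}P'|-K\operatorname{Tr}\big(f_{\mathbf C}(P^{-1})(P'-P)\big). \tag{20}$$
For $P'=f_{\mathbf C}(P^{-1})^{-1}$, the gain is at least $-K\log|I+S|$. The eigenvalues of $S$ sum to zero and lie in $(-1,m-1)$, where $s-\log(1+s)\ge s^2/(2m)$. This proves (5).

For (6), scale $P$ so that $\widehat P^{-1}P$ has eigenvalues $e^{-x_i}$ with $0\le x_i\le\operatorname{dist}(P,\widehat P)$. Apply (20) at $\widehat P$ and use $e^{-x}-1+x\le\min(x,x^2)$. ∎

### C. Proof of Theorem III.2

*(a)* By $(H1)$ and compactness, there is $\vartheta>0$ with the following property: for every subspace of dimension $j\ge1$, at most $m-j$ of the $c_k$ have a projection on it of squared norm less than $\vartheta$.

Let $\operatorname{Tr}P=m$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. The $(m-j+1)$th smallest $q_k$ is then at least $\vartheta\lambda_j$. Since $\lambda_1\ge1$, we get $\prod_kq_k\ge\vartheta^K|P|$. As $h_G(q)\le(m/e)^mq^{-m}$,
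$$\Lambda(P)\le(K-m)\log|P|+\text{const},$$
locally uniformly in $\mathbf C$. The normalized superlevel sets of $\Lambda$ are therefore compact. Item (a) follows from (4), (5) and concavity in $G$.

*(b)* We differentiate the optimal value with respect to the data, an idea used in [16], [17]. By the preceding bound, $\max_P\Lambda$ is locally Lipschitz in $\mathbf C$ on the set where $(H1)$ holds. It is therefore differentiable almost everywhere.

At such a point, all maximizers $P$ give the same gradient $-2\psi_kPc_k/q_k$ with respect to $c_k$. For two maximizers $P_1,P_2$, every $c_k$ is thus an eigenvector of $P_2^{-1}P_1$. By $(H1)$, $c_{m+1}$ has no zero coordinate in the basis $c_1,\dots,c_m$. So the eigenvalues coincide, and $P_1$ is proportional to $P_2$.

*(c)* Write $K=2mn$, and let $e_1,\dots,e_m$ be the canonical basis. Take $n$ copies of $e_1$, $n$ copies of $e^{T/2}e_1$, and $2n$ copies of each other $e_i$. With $\tilde F(y)=F(y)+m\sum_ky_k$,
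$$\Lambda(P)=\text{const}+K\log\frac{|P|}{\prod_iP_{ii}}+\tilde F(y).$$
The entries of $y$ are $s_1,s_1+T,s_2,\dots,s_m$, where $s_i=\log P_{ii}$.

The function $\tilde F$ is the maximal log-likelihood of a location mixture with kernel $\exp(mx-e^x)$, which has maximum $(m/e)^m$ and vanishes at infinity. If $y$ splits into groups of sizes $K_i$ whose mutual distances tend to infinity, then uniformly
$$\tilde F(y)\le Km\log(m/e)+\sum_iK_i\log(K_i/K)+o(1).$$
To see this, bound the mixture on each group using the mixing mass near that group, and optimize these masses. When each group is a single repeated point, the bound is attained up to $o(1)$.

For $\sigma\in\{0,T\}$, consider the two disjoint compact sets
$$\Omega_\sigma=\Big\{P:\ \operatorname{Tr}P=m,\ \ |P|\ge\tfrac12\prod_iP_{ii},\ \ |s_i-s_1-\sigma|\le T/3\ \ (i\ge2)\Big\}.$$
On $\Omega_\sigma$ there are two distant groups, of sizes $n$ and $K-n$. At the diagonal matrix with $s_i=s_1+\sigma$ for $i\ge2$, each group is a single point and the determinant term takes its maximal value, zero.

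On the boundary of $\Omega_\sigma$, either the determinant term equals $-K\log2$, or the larger group splits across a gap of at least $T/(3m)$. Either case loses a fixed positive amount. For large $T$, the maximum over $\Omega_\sigma$ therefore strictly exceeds all boundary values. This persists under small perturbations of $\mathbf C$, and $(H1)$ is an open dense condition. ∎

## Appendix B: Proof of Proposition IV.3

Put $\vartheta^2=1/(256m^3)$ and $\mu=1/(2048m^4)$. If $K\ge m^{C_1}t^2$ with $C_1$ large, the following hold with probability at least $1-e^{-t}/2$.

- (E1) At least $7K/8$ indices satisfy $\|x_k\|^2\ge1/10$.
- (E2) $\sum_k\|x_k\|^4\le32m^2K$.
- (E3) For every unit vector $w$, at most $K/(32m^2)$ indices satisfy $|w^Hu_k|\le\vartheta$.

Hoeffding's inequality gives (E1). Gaussian concentration for the 1-Lipschitz function $(\sum_k\|x_k\|^4)^{1/4}$ gives (E2). For (E3), combine $\mathbb P(|w^Hu_k|\le2\vartheta)\le1/(64m^2)$ with Hoeffding's inequality and a $\vartheta$-net of at most $(3/\vartheta)^{2m}$ unit vectors.

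By Proposition IV.1(iii), any set of $pK$ indices has total weight $\sum\psi_k$ at most $Km\sqrt{2p}$.

*Ill-conditioned matrices.* Suppose $\lambda_{\min}(P)<2\mu$, with unit eigenvector $w$. Apply (E3) to a top eigenvector of $P$. Outside a set of indices of weight at most $K/4$, we have $|w^Hv_k|^2\le2\mu/\vartheta^2=1/(4m)$. Hence $w^H(I+S)w\le1/2$ and $\|S\|\ge1/2$. This suffices, since $\|A\|\le m$.

*One fixed matrix.* Fix $A\ne0$ in $\Omega=\{A\in\mathcal H:I+A\ge\mu I\}$. Put $X(v)=v^HP^{-1}v-\operatorname{Tr}(P^{-1})/m$. Homogeneity and (4) give
$$\langle\nabla\Lambda(P),A\rangle=-\operatorname{Tr}\nabla\Lambda(P)=\sum_k\psi_kX(v_k).$$
Condition on the numbers $s_k=x_k^HPx_k$. They determine all the $\psi_k$, and the $v_k$ are then independent with densities proportional to $e^{-s_kX(v)}$ on the sphere. This tilt makes the mean negative for any positive weights. A related use of unimodality, at the population level, appears in [20].

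The oscillation of $X$ is at most $\min(1/\mu,2\|A\|/\mu^2)$, and its variance under the uniform law is at least $\nu m^{-4}\|A\|^2$. Under the tilt $e^{-sX}$, the mean of $X$ vanishes at $s=0$, and its derivative in $s$ is minus the tilted variance. For $s\le\mu$, that variance is at least $1/e$ times the uniform one. Since $s_k\ge\mu\|x_k\|^2$, (E1) implies
$$\sum_k\psi_k\,\mathbb E[X(v_k)\mid s_k]\le-m^{-C}K\|A\|^2.$$
Differentiating the tilted mean of $vv^H$ likewise gives $\|\mathbb E[v_kv_k^H\mid s_k]-I/m\|\le2s_k\|A\|/\mu^2$. By (E2) and Cauchy–Schwarz, the conditional mean of $S$ has norm at most $m^C\|A\|$.

Now apply Hoeffding's inequality conditionally, using $\sum_k\psi_k^2\le2m^2K$. For some $\kappa=m^{-C}\le\mu^2$, we obtain
$$\langle\nabla\Lambda(P),A\rangle\le-\kappa K\|A\|^2,\qquad\|\nabla\Lambda(P)\|\le K\|A\|/\kappa \tag{21}$$
on (E1) and (E2), outside an event of probability at most $Cm^2\exp(-m^{-C}K\|A\|^2)$.

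*All matrices.* Put $\varepsilon=\kappa^2/24$ and $r_0=m^{C_1}\sqrt{t/K}$. In each shell $2^jr_0\le\|A\|<2^{j+1}r_0$ of $\Omega$, $j\ge0$, choose a net of mesh $\varepsilon^22^{j-1}r_0$ with at most $(9/\varepsilon^2)^d$ points. For $C_1$ large, the exceptional probabilities in (21), summed over all net points, total at most $e^{-t}/2$.

Let $I+A\ge2\mu I$ and $\|A\|\ge r_0$. Then $(1+\varepsilon)A\in\Omega$, so there is a net point $A'=(1+\varepsilon)A+\xi$ with $\|\xi\|\le\varepsilon^2\|A\|$. We have
$$A'-A=\frac{\varepsilon A'+\xi}{1+\varepsilon},\qquad\|A'-A\|\le2\varepsilon\|A\|,\qquad\|A\|\le\|A'\|\le2\|A\|.$$
The function $\Lambda(I+A)+K\|A\|^2/(2\kappa)$ is convex on $\Omega$. Together with (21) at $A'$, this gives
$$\langle\nabla\Lambda(I+A),A'-A\rangle\le\langle\nabla\Lambda(I+A'),A'-A\rangle+\frac K\kappa\|A'-A\|^2\le\Big(-\frac{\varepsilon\kappa}2+\frac{6\varepsilon^2}\kappa\Big)K\|A\|^2.$$
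The last bracket equals $-\varepsilon\kappa/4$. Hence $\|\nabla\Lambda(I+A)\|\ge\kappa K\|A\|/8$, and (4) gives $\|S\|\ge\mu\kappa\|A\|/8$. ∎

## Appendix C: Proof of Lemma V.1

We pass from closeness of densities to closeness of regularized scores, in the spirit of Jiang and Zhang [18].

*The bound on $D(r)$.* Partition $\mathbb R$ into intervals $U$ of length $\vartheta=\eta^{1/3}$, and let $p(U)=\int_Up_0$. Then
$$\mathbb ED(r)\le2\vartheta+\sum_U\sqrt{p(U)/K}.$$
Let $x_U$ be the distance from $U$ to the set of the $N$ integers $\lfloor\log\tau_k\rfloor$. We have $\sum_Up(U)(1+x_U^2)=O(1)$ and $\sum_U(1+x_U^2)^{-1}\le CN/\vartheta$. Cauchy–Schwarz gives $\mathbb ED(r)=O(\vartheta+\sqrt{\eta/\vartheta})=O(\eta^{1/3})$.

*Regularization.* For $G\in\mathcal P$, let $\tilde G$ be the law of $\tau/\xi$, where $\tau\sim G$ and $\xi$ is an independent standard exponential variable. Put $G^\beta=(1-\beta)G+\beta\tilde G$. Then
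$$h_{G^\beta}(q)=\int\tau^{-m}k(q/\tau)\,dG(\tau),\qquad k(z)=(1-\beta)e^{-z}+\beta\,m!\,(1+z)^{-m-1}.$$
Since $e^{-z/2}(1+z)^{m+1}\le e^{1/2}2^{m+1}(m+1)!$, we have $k(z/2)\le C^m\beta^{-1}k(z)$. Consequently, for all $G$ and $x$,
$$\mathbb E_{G^\beta,x}e^{Z/2}\le C^m/\beta,\qquad\mathbb E_{\tilde G,x}e^{Z/2}\le2^{m+1}.$$
Each fixed moment of $Z$ under these two laws is thus $O(1)$. By (3), so are $\psi_{G^\beta}$ and its first two derivatives.

The function $p_G(x)=e^{mx}h_G(e^x)/(m-1)!$ is a probability density. It vanishes at infinity and satisfies $p_G'=(m-\psi_G)p_G$. If $G_0$ is the empirical law of the textures, then $p_0=p_{G_0}$.

Define $p^\circ=p_{G_0^\beta}$ and $\psi^\circ=\psi_{G_0^\beta}$. Integration by parts gives
$$\int\psi^\circ p^\circ=m,\qquad\mathcal I:=\int(\psi^\circ)'p^\circ=\int(\psi^\circ-m)^2p^\circ. \tag{22}$$
Since $(\psi^\circ)'\le\psi^\circ$, we have $0\le\mathcal I\le m$. As $\int|p^\circ-p_0|\le2\beta$, the two integral formulas of the lemma follow.

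*From $\widehat G$ to $\widehat G^\beta$.* Fix $y$ with $D(y)\le\beta$. At $y_k$, the posterior under $\widehat G^\beta$ is a mixture of the posteriors under its two components. Let $\pi_k$ be the weight of the added component. By Proposition IV.1(ii), the average of the $\pi_k$ is at most $2\beta$. By (3),
$$|\psi_{\widehat G^\beta}(y_k)-\psi_k|+|\psi'_{\widehat G^\beta}(y_k)-\chi_k|=O\big(\pi_k(1+\mathbb E_{\widehat G,y_k}Z^2)\big).$$
By Cauchy–Schwarz and Proposition IV.1(iii), the mean square of these differences is $O(\beta^{1/2})$.

*From $\widehat G^\beta$ to $G_0^\beta$.* Write $\langle\phi\rangle=K^{-1}\sum_k\phi(y_k)$. If $\phi$ and $\phi'$ are uniformly $O(1)$, then
$$\langle\phi\rangle=\int\phi\,p^\circ+O(\beta). \tag{23}$$
Let $\Delta=\log(p_{\widehat G^\beta}/p^\circ)$ and $T=\tanh(\Delta/2)$. Since $\Delta'=\psi^\circ-\psi_{\widehat G^\beta}$, the first three derivatives of $\Delta$ and $T$ are $O(1)$.

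We have $\int e^\Delta p^\circ=1$, and Proposition IV.1(ii) gives $\langle e^{-\Delta}\rangle\le1/(1-\beta)$. The inequalities $e^{\pm\Delta}\ge1\pm2T+T^2$ then yield
$$\int(T^2+2T)\,p^\circ\le0,\qquad\langle T^2-2T\rangle\le2\beta.$$
Adding these and using (23) gives $\int T^2p^\circ=O(\beta)$. Integration by parts and Cauchy–Schwarz give successively
$$\int(T')^2p^\circ=-\int T\big(T''+(m-\psi^\circ)T'\big)p^\circ=O(\beta^{1/2}),$$
$$\int(T'')^2p^\circ=-\int T'\big(T'''+(m-\psi^\circ)T''\big)p^\circ=O(\beta^{1/4}).$$
Where $|T|\le1/2$, we have $|\Delta'|+|\Delta''|=O(|T'|+|T''|)$. The remaining set has $p^\circ$-measure $O(\beta)$. Hence $\int\big((\Delta')^2+(\Delta'')^2\big)p^\circ=O(\beta^{1/4})$, and (23) transfers this bound to the empirical mean. Since $\beta^{1/4}=\zeta^4$, this and the previous step prove (10). ∎
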